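\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\y}{\mathbf{y}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{Exponential Density Stabilization of Nonholonomic Agents with Bounded Switching Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a mean-field model of a swarm whose agents diffuse along bracket-generating vector fields in a bounded connected domain. The only control inputs are the bounded rates at which the agents stop and restart. Elamvazhuthi and Berman proved that any bounded target density, possibly with disconnected support, can be made globally asymptotically stable in $L^1$. Their result gives no rate, and their hypotheses imply a Doeblin condition on the diffusion. Assuming only this condition, we construct a feedback law that makes any bounded target globally exponentially stable in $L^\infty$. The law is time-invariant and discontinuous at the target, and it uses only the density of the motionless agents in an arbitrarily small cell. A variant is Lyapunov stable in $L^1$ and converges exponentially in $L^\infty$ from every bounded initial state, with a prefactor that depends on that state. We show that the Doeblin condition is necessary for exponential stabilization of all bounded targets, and that no law with bounded rates achieves exponential stability in $L^p$ for $p<\infty$. We also prove that the law of Elamvazhuthi and Berman converges on every bounded connected domain. Under the Doeblin condition, and for rate functions with nonzero one-sided slopes at zero, its error from any bounded nonequilibrium state is asymptotic to an explicit multiple of $1/t$.
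\end{abstract}

\section{Introduction}

Mean-field models describe a large swarm by its density, and so turn a coverage task into the problem of stabilizing a partial differential equation (PDE) about a target density \cite{survey}. Two requirements make this problem harder. The target may vanish on large parts of the domain, which the agents must nevertheless cross. In addition, the agents should come to rest as the target is approached, so that they stop spending energy.

Exponential convergence is available when the control is the velocity of holonomic agents. The feedback laws in \cite{eren,zheng,emerick} make the density error solve a heat equation. They divide by the swarm density, and the analysis relies on this density being positive. Exponential convergence has also been proved for a gradient flow of a kernel discrepancy when the target is bounded from below \cite{chizat}. Targets with disconnected supports are treated in discrete time in \cite{biswal}, and on finite networks of patches in \cite{hindes}.

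The work closest to ours is that of Elamvazhuthi and Berman \cite{EB}, whose agents switch between a diffusing state and a motionless state. An agent stops where the density of motionless agents is below the target, and restarts where it is above. Their main result \cite[Theorems IV.19 and IV.22]{EB} is that this law makes any bounded target globally asymptotically stable in $L^1$, for bounded initial states. It is proved for sub-Laplacians on compact manifolds without boundary, and for the Laplacian on $C^{1,1}$ domains that satisfy a chain condition. In both cases the diffusion satisfies a Doeblin condition, that is, a uniform lower bound on its transition density. No rate is obtained, and \cite[Remark IV.6]{EB} points out that the closed loop is not exponentially stable.

We keep the model and the control inputs of \cite{EB}. Targets and initial states are bounded throughout. Our \textbf{main contributions} are as follows.
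\begin{enumerate}
\item \emph{Exponential stabilization} (Theorem \ref{thm:main}). Under the Doeblin condition, we construct two time-invariant feedback laws with bounded rates and arbitrarily short sensing range. The first makes the target globally exponentially stable in $L^\infty$. The second retains the $L^1$ stability estimate of \cite{EB} and replaces convergence in $L^1$ by exponential convergence in $L^\infty$. Its exponent is independent of the initial state, but its prefactor is not.
\item \emph{Sharpness} (Theorems \ref{thm:iff} and \ref{thm:nogo}). All bounded targets can be exponentially stabilized in $L^\infty$ if and only if the Doeblin condition holds. No law with bounded rates combines $L^1$ Lyapunov stability with a uniform integrable rate, and none gives exponential stability in $L^p$ for $p<\infty$.
\item \emph{The exact rate of the law of \cite{EB}} (Theorems \ref{thm:gas} and \ref{thm:rate}). This law converges for all bracket-generating vector fields on every bounded connected domain. However, unless the swarm starts at the target, the mean time that an agent spends in motion is infinite. Under the Doeblin condition, and for rate functions with nonzero one-sided slopes at zero, the error is then asymptotic to $c/t$, and we compute $c$.
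\end{enumerate}

Contribution 3 shows that Contribution 1 requires a new feedback law. Our laws differ from that of \cite{EB} in two respects: they use a supremum over a small cell, and they are discontinuous at the target. Section \ref{sec:limits} shows that Lipschitz functions of pointwise measurements cannot give exponential stability, and that continuous rates cannot do so for all targets. Limitations of pointwise feedback in a different model, with velocity control, were found in \cite{emerick}. As in \cite{EB}, all results concern the mean-field PDE.

Section \ref{sec:not} fixes the setting. Section \ref{sec:point} introduces the model and analyzes the law of \cite{EB}. The new laws are constructed in Section \ref{sec:short}, which uses only Lemmas \ref{lem:basic} and \ref{lem:exist} from Section \ref{sec:point}. Section \ref{sec:limits} contains the converse results.

\section{Notation}
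\label{sec:not}

Let $M$ be a smooth Riemannian manifold of positive dimension, and let $\Omega\subseteq M$ be a nonempty connected open set with compact closure. We allow $\Omega=M$ when $M$ is compact, and we assume no regularity of $\partial\Omega$. The volume measure is scaled so that $|\Omega|=1$. Functions are real-valued, and inequalities between them hold almost everywhere (a.e.). We write $\|\cdot\|_p$ for the norm of $L^p=L^p(\Omega)$, and
\[
\langle g,h\rangle=\int_\Omega gh\,dx,\qquad \bar h=\int_\Omega h\,dx,\qquad h_\pm=\max\{\pm h,0\}.
\]
For a pair $\y=(y_1,y_2)$ we set $\|\y\|_p=\|y_1\|_p+\|y_2\|_p$. The state space $\cP$ consists of the non-negative pairs in $L^\infty\times L^\infty$ with $\bar y_1+\bar y_2=1$.

Let $X_1,\dots,X_\ell$ be smooth vector fields on $M$ that, together with their iterated Lie brackets, span every tangent space. Let $WH^1$ be the space of $h\in L^2$ whose distributional derivatives $X_ih$ lie in $L^2$. As in \cite{EB}, $A$ is the non-negative self-adjoint operator associated with the form $\sum_i\langle X_ig,X_ih\rangle$ on $WH^1$. This is the sub-Laplacian with zero-flux boundary condition. We put $\T(t)=e^{-tA}$.

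The chain rule for the $X_i$ is a local property \cite{GN}, so this form is a Dirichlet form. Hence $\T(t)$ is a symmetric, positive contraction on each $L^p$, and the semigroup is strongly continuous for $p<\infty$ \cite[Chapter 1]{davies}. It fixes constants and preserves integrals. If $Ah=0$, then all the $X_i$, and therefore all their brackets, annihilate the distribution $h$, so $h$ is constant. The spectral theorem and the density of $L^2$ in $L^1$ now give
\begin{equation}\label{eq:erg}
\lim_{t\to\infty}\|\T(t)h-\bar h\|_1=0\qquad\text{for all }h\in L^1.
\end{equation}

\begin{definition}
The \textbf{Doeblin condition} holds if there are $\tau>0$ and $\kappa\in(0,1)$ such that
\begin{equation}\label{eq:D}
\T(\tau)h\ge\kappa\bar h\qquad\text{for all non-negative }h\in L^1.
\end{equation}
\end{definition}

Under \eqref{eq:D}, the operator $h\mapsto\T(\tau)h-\kappa\bar h$ is positive and maps $1$ to $1-\kappa$. This gives the first of the following estimates. The second follows by iteration, with $\mu=\kappa/\tau$:
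\begin{align}
\|\T(\tau)h\|_\infty&\le(1-\kappa)\|h\|_\infty+\kappa|\bar h|,\label{eq:step}\\
\|\T(t)h-\bar h\|_\infty&\le6e^{-\mu t}\|h\|_\infty.\label{eq:mix}
\end{align}

Condition \eqref{eq:D} holds under the hypotheses of \cite{EB}, by \cite[Theorem IV.5]{EB}. We also record a standard criterion.

\begin{lemma}
If $WH^1$ embeds continuously in $L^p$ for some $p>2$, then \eqref{eq:D} holds.
\end{lemma}
\begin{proof}
Such an embedding implies that $\T(1)$ is bounded from $L^2$ to $L^\infty$ \cite[Section 2.4]{davies}, and by duality from $L^1$ to $L^2$. Since $|\Omega|=1$, $\T(1)$ is Hilbert--Schmidt, so $A$ has a spectral gap $\lambda_1>0$. Therefore $\|\T(t+2)h-\bar h\|_\infty\le Ce^{-\lambda_1t}\|h\|_1$. For large $t$ this gives \eqref{eq:D} with $\kappa=1/2$.
\end{proof}

The embedding holds when $\Omega=M$ is compact, by H\"ormander's subelliptic estimate \cite{hormander}, and for the Laplacian on any bounded Lipschitz domain. See \cite{GN} for Sobolev inequalities for nonholonomic vector fields on domains with boundary. We assume \eqref{eq:D} only where we say so.

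\section{Stabilization with Pointwise Interactions}
\label{sec:point}

Let $y_1$ be the density of the moving agents and $y_2$ that of the motionless agents. The model of \cite{EB} is
\begin{equation}\label{eq:pde}
(y_1)_t=-Ay_1-J,\qquad (y_2)_t=J,\qquad J=q_1y_1-q_2y_2.
\end{equation}
The controls are the stopping rate $q_1$ and the restarting rate $q_2$. Both take values in $[0,\beta]$, where $\beta>0$ is arbitrary and fixed.

\begin{definition}
A \textbf{trajectory} from $\y^0\in\cP$ is a non-negative $\y\in C([0,\infty);L^1\times L^1)$, bounded in $L^\infty$ on bounded time intervals, such that
\begin{equation}\label{eq:mild}
y_1(t)=\T(t)y_1^0-\int_0^t\T(t-s)J(s)\,ds,\qquad y_2(t)=y_2^0+\int_0^tJ(s)\,ds
\end{equation}
for some measurable $q_1,q_2:\Omega\times[0,\infty)\to[0,\beta]$.
\end{definition}

Trajectories conserve mass, so they remain in $\cP$. The map $t\mapsto y_2(t)\in L^\infty$ is locally Lipschitz. We use the representative for which, at a.e.\ $x$, the function $y_2(x,\cdot)$ is locally Lipschitz with derivative $J(x,\cdot)$.

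Fix a probability density $y^d\in L^\infty$ and put $\y^d=(0,y^d)$. Along a trajectory, define
\[
w=y^d-y_2,\qquad W=\|w_+\|_1,\qquad m=\bar y_1,\qquad U(t)=\int_0^ty_1(s)\,ds,\qquad \Theta=\int_0^\infty m(t)\,dt,
\]
and let $\rho^0=y_1^0+y_2^0$. We call $w_+$ the \emph{deficit} and $w_-$ the \emph{surplus}. Since $m$ is the fraction of agents in motion, $\Theta$ is the mean total time that an agent spends moving. Passing to $U$ is a classical device for systems with an immobile species; see, e.g., \cite{HHP}. The lower bound \eqref{eq:lower} below is a form of \cite[Theorem IV.16]{EB}.

\begin{lemma}\label{lem:basic}
Every trajectory satisfies
\begin{gather}
m=\bar w=W-\|w_-\|_1,\qquad\|\y-\y^d\|_1=2W,\label{eq:mass}\\
U(t)=\int_0^t\T(s)\big(\rho^0-y_2(t-s)\big)\,ds.\label{eq:U}
\end{gather}
If \eqref{eq:D} holds, then for all $t\ge0$,
\begin{equation}\label{eq:lower}
y_1(t+\tau)\ge\kappa e^{-\beta\tau}m(t).
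\end{equation}
\end{lemma}
\begin{proof}
Conservation of mass gives \eqref{eq:mass}. Integrating \eqref{eq:mild} in time and applying Fubini's theorem gives \eqref{eq:U}. Shifting the generators by $\beta$ puts \eqref{eq:mild} in the equivalent form
\begin{equation}\label{eq:shift}
\begin{aligned}
y_1(t)&=e^{-\beta t}\T(t)y_1^0+\int_0^te^{-\beta(t-s)}\T(t-s)(\beta y_1-J)(s)\,ds,\\
y_2(t)&=e^{-\beta t}y_2^0+\int_0^te^{-\beta(t-s)}(\beta y_2+J)(s)\,ds.
\end{aligned}
\end{equation}
Both integrands are non-negative, since $-\beta y_2\le J\le\beta y_1$. Starting the first formula at time $t$, we get $y_1(t+\tau)\ge e^{-\beta\tau}\T(\tau)y_1(t)$, and \eqref{eq:lower} follows.
\end{proof}

The feedback laws below are built from pointwise Borel operations and from averages and essential suprema over fixed sets. They therefore produce jointly measurable rates.

\begin{lemma}\label{lem:exist}
Suppose that a feedback law has rates in $[0,\beta]$, and that its flux $\y\mapsto J$ is Lipschitz in the $L^\infty$ norm on bounded sets of non-negative pairs. Then the closed loop has a unique trajectory from each $\y^0\in\cP$.
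\end{lemma}
\begin{proof}
Consider the non-negative elements of $C([0,T];L^1\times L^1)$ with $\sup_t\|\y(t)\|_\infty\le2\|\y^0\|_\infty$. They form a complete space for the metric induced by $\sup_t\|\cdot\|_\infty$. For small $T$, the right-hand side of \eqref{eq:shift} maps this space into itself and is a contraction. Gronwall's inequality applied to \eqref{eq:mild} gives uniqueness and the bound $\|\y(t)\|_\infty\le e^{2\beta t}\|\y^0\|_\infty$. Hence the solution is global.
\end{proof}

The feedback law of \cite{EB} is
\begin{equation}\label{eq:old}
q_1=r_1(-w),\qquad q_2=r_2(-w).
\end{equation}
Here $r_1,r_2:\mathbb{R}\to[0,\beta]$ have Lipschitz constant $L$, the function $r_1$ is positive exactly on $(-\infty,0)$, and $r_2$ is positive exactly on $(0,\infty)$. Lemma \ref{lem:exist} applies to this law.

\begin{problem}
Determine on which domains the law \eqref{eq:old} stabilizes $\y^d$, and at what rate.
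\end{problem}

\subsection{Stability Analysis}

Under \eqref{eq:old} we have $|w_t|\le L(y_1+y_2)|w|$, so the sign of $w(x,\cdot)$ never changes. Consequently
\begin{equation}\label{eq:pm}
(w_+)_t=-r_1(-w_+)\,y_1,\qquad (w_-)_t=-r_2(w_-)(y^d+w_-).
\end{equation}
In particular, $w_+$ and $w_-$ are non-increasing in time, as observed in \cite[Proposition IV.18]{EB}.

\begin{theorem}\label{thm:gas}
\textbf{(Convergence on Arbitrary Domains)} Let $\y^0\in\cP$. Under the law \eqref{eq:old}, $\|\y(t)-\y^d\|_1$ is non-increasing and tends to $0$. If $\y^0\ne\y^d$, then $\Theta=\infty$.
\end{theorem}
\begin{proof}
By \eqref{eq:pm}, $w_-$ decreases to $0$ a.e., and $w_+$ decreases to some $w_\infty\ge0$. Thus $y_2(t)\to y^d-w_\infty$ in $L^1$. From \eqref{eq:U} and \eqref{eq:erg}, $U(t)/t$ converges in $L^1$ to the constant $\bar w_\infty$.

Suppose that $\bar w_\infty>0$. Since $U$ is non-decreasing in time, $U(x,t)\to\infty$ for a.e.\ $x$. At a point where $w_\infty(x)>0$, the rate $r_1(-w_+(x,t))$ is bounded from below by some $c(x)>0$. Then \eqref{eq:pm} gives $w_+(x,0)\ge c(x)U(x,t)$ for all $t$, a contradiction. Hence $W$ decreases to $0$, and \eqref{eq:mass} gives the first claim.

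Next, \eqref{eq:pm} implies that $w_+(t)\ge w_+(0)e^{-LU(t)}$. So $U\to\infty$ a.e.\ on $\{w(0)>0\}$. This set has positive measure when $\y^0\neq\y^d$, and then $\Theta=\lim_t\bar U(t)=\infty$.
\end{proof}

This theorem covers the Brockett integrator in a cube, which is simulated in \cite{EB} but does not satisfy the hypotheses of the main theorem there.

\begin{theorem}\label{thm:rate}
\textbf{(Exact Rate of Convergence)} Assume \eqref{eq:D}, and suppose that the limits $k_1=\lim_{z\downarrow0}r_1(-z)/z$ and $k_2=\lim_{z\downarrow0}r_2(z)/z$ exist and are positive. Let $\y^0\in\cP\setminus\{\y^d\}$ and $Z=\{x: y^d(x)=0<y_2^0(x)\}$. Then, under the law \eqref{eq:old},
\[
\lim_{t\to\infty}t\,\|\y(t)-\y^d\|_1=\frac2{k_1}+\frac{2|Z|}{k_2},\qquad
\lim_{t\to\infty}\Big\|t\,y_1(t)-\frac1{k_1}\Big\|_\infty=0.
\]
\end{theorem}
\begin{proof}
Constants in this proof may depend on $\y^0$. By the previous proof, $W(t)>0$ for all $t$ and $W(t)\to0$.

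\emph{Step 1: the surplus.} There is $c>0$ with $r_2(z)\ge cz$ on $[0,\|w_-(0)\|_\infty]$. Then \eqref{eq:pm} gives $w_-(t)\le1/(ct)$ and
\[
w_-(t)\le w_-(t/2)e^{-cy^dt/2}\le\frac2{ct}e^{-cy^dt/2}.
\]
Hence $y^dw_-(t)\le4/(ct)^2$, and so
\begin{equation}\label{eq:surplus}
\|(w_-)_t\|_\infty\le C(1+t)^{-2}.
\end{equation}
On $Z$ we have $(1/w_-)_t=r_2(w_-)/w_-\to k_2$, so $tw_-\to1/k_2$. Off $Z$ we have $tw_-\to0$. By dominated convergence, $t\|w_-(t)\|_1\to\gamma:=|Z|/k_2$.

\emph{Step 2: the deficit does not concentrate.} Since $y_2$ is uniformly bounded, \eqref{eq:U} and \eqref{eq:mix} give $\|U(t)-\bar U(t)\|_\infty\le C_1$ for all $t$. For $0<z\le\|y^d\|_\infty$, let
\[
\Psi(z)=\int_z^{\|y^d\|_\infty}\frac{d\xi}{r_1(-\xi)}.
\]
Then $\Psi(w_+(t))=\Psi(w_+(0))+U(t)$ on $\{w(0)>0\}$. Choose $\epsilon>0$ such that $E=\{w(0)\ge\epsilon\}$ has positive measure. For a.e.\ $x\in E$ and a.e.\ $x'$ with $w_+(x',t)>w_+(x,t)$, the bound $r_1(-\xi)\le L\xi$ yields
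\[
\frac1L\log\frac{w_+(x',t)}{w_+(x,t)}\le\Psi(w_+(x,t))-\Psi(w_+(x',t))\le\Psi(\epsilon)+2C_1.
\]
Thus $\|w_+(t)\|_\infty\le Cw_+(t)$ on $E$. Integrating over $E$, we obtain
\begin{equation}\label{eq:nocon}
\|w_+(t)\|_\infty\le C'W(t).
\end{equation}

\emph{Step 3: the moving agents are nearly uniform.} Put $\eta(t)=W(t)+(1+t)^{-1}$. Since $J=r_1(-w_+)y_1+(w_-)_t$, estimates \eqref{eq:surplus} and \eqref{eq:nocon} give
\begin{equation}\label{eq:Jbound}
\|J\|_\infty\le C(\eta\|y_1\|_\infty+\eta^2).
\end{equation}
Moreover $-J\le|(w_-)_t|$, so $y_1$ is uniformly bounded by \eqref{eq:mild} and \eqref{eq:surplus}. Therefore $\|J\|_\infty=O(\eta)$. By \eqref{eq:mild} and \eqref{eq:mix},
\begin{equation}\label{eq:osc}
\|y_1(t)-m(t)\|_\infty\le6e^{-\mu t}\|y_1^0\|_\infty+6\int_0^te^{-\mu(t-s)}\|J(s)\|_\infty\,ds.
\end{equation}
As $m\le W$, it follows that $\|y_1(t)\|_\infty\to0$. Now $|W'|\le L\|y_1\|_\infty W$, so $\eta'/\eta\to0$. Consequently $\eta(s)\le Ce^{\mu(t-s)/4}\eta(t)$ for $0\le s\le t$. Inserting this in \eqref{eq:osc} gives $\|y_1\|_\infty=O(\eta)$. Then \eqref{eq:Jbound} gives $\|J\|_\infty=O(\eta^2)$, and a second use of \eqref{eq:osc} gives
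\begin{equation}\label{eq:flat}
\|y_1(t)-m(t)\|_\infty=O(\eta(t)^2).
\end{equation}

\emph{Step 4: a scalar equation.} By \eqref{eq:nocon}, $w_+\to0$ uniformly. Using \eqref{eq:pm}, \eqref{eq:flat}, \eqref{eq:mass} and Step 1, we find
\[
-\frac{W'}{W}=(k_1+o(1))\big(m+O(\eta^2)\big)=a(t)W-\frac{b(t)}t,
\]
where $a(t)\to k_1$ and $b(t)\to k_1\gamma$. Thus $\zeta=1/(tW)$ solves $t\zeta'=a-(1+b)\zeta$. In the variable $\log t$, this is a linear equation whose coefficients converge, with $1+b\to1+k_1\gamma>0$. Hence $\zeta\to k_1/(1+k_1\gamma)$. This means that $tW\to1/k_1+\gamma$, and so $tm\to1/k_1$. The theorem follows from \eqref{eq:mass} and \eqref{eq:flat}.
\end{proof}

\section{Stabilization with Short-Range Interactions}
\label{sec:short}

The law \eqref{eq:old} is slow because its stopping flux is the product of two small quantities, the deficit and the density of the moving agents. This leads to the following problem.

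\begin{problem}
Given a probability density $y^d\in L^\infty$, find a time-invariant feedback law with rates in $[0,\beta]$ under which \eqref{eq:pde} converges exponentially to $\y^d$. The rates at $x$ may depend on the state only through the values of $y_2$ near $x$.
\end{problem}

The main obstacle is the identity $m=\bar w$. If the deficit concentrates on a small set, then few agents are left in motion, and with bounded rates they fill that set slowly. Our laws keep the deficit spread out. Agents do not stop at points where the deficit is small compared with the largest one nearby, and some of the agents at such points restart.

Let $\cQ$ be any finite partition of $\Omega$ into measurable \emph{cells} of positive measure. Since $\Omega$ has compact closure, the cells can be chosen with arbitrarily small Riemannian diameter. They restrict only what an agent senses, and the target need not be constant on them. For $x\in Q\in\cQ$, define
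\[
(\cS h)(x)=\esssup_Qh,\qquad(\cG h)(x)=\frac1{|Q|}\int_Qh.
\]
Put
\[
\phi=\frac{y^d}{2\|y^d\|_\infty},\qquad\alpha=\min\Big\{\int_Q\phi\ :\ Q\in\cQ,\ \int_Q\phi>0\Big\},
\]
so that $0\le\phi\le1/2$ and $0<\alpha\le1/2$. For $\cN=\cS$ or $\cN=\cG$, our feedback law is
\begin{equation}\label{eq:new}
q_1=\beta\,\frac{(w-\phi\,\cS w_+)_+}{\cS w_+},\qquad q_2=\beta\,\frac{(\phi\,\cN w_+-w)_+}{y_2},
\end{equation}
with the convention $0/0=0$.

These rates are admissible whenever $y_2\ge0$. Indeed, $w\le\cS w_+$ gives $q_1\le\beta$. Also $w\le y^d$ gives $\cN w_+\le\cS w_+\le\|y^d\|_\infty$, so $\phi\,\cN w_+-w\le y_2$ and $q_2\le\beta$. Both rates vanish at $\y^d$. In closed loop,
\begin{equation}\label{eq:w}
w_t=-q_1y_1+\beta(\phi\,\cN w_+-w)_+.
\end{equation}

\subsection{Stability Analysis}

We track the largest deficits
\[
D_Q(t)=\esssup_Qw_+(t),\qquad D(t)=\max_{Q\in\cQ}D_Q(t),
\]
which are locally Lipschitz in $t$. Since $w\le y^d$, we have $\phi>0$ wherever $w>0$. In particular,
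\begin{equation}\label{eq:alpha}
D_Q(t)>0\quad\Longrightarrow\quad\int_Q\phi\ge\alpha.
\end{equation}
We will often use the following \emph{barrier principle}: if $z$ is Lipschitz on $[s,t]$ and $z'\le0$ a.e.\ on $\{z>c\}$, then $z\le\max\{z(s),c\}$ on $[s,t]$. It holds because $(z-c)_+$ is non-increasing.

\begin{lemma}\label{lem:wp}
For either choice of $\cN$, the law \eqref{eq:new} has a unique trajectory from each $\y^0\in\cP$. Along it, every $D_Q$ is non-increasing.
\end{lemma}
\begin{proof}
We first prove monotonicity, using about $q_1$ only that it is non-negative. Let $D^*$ be the maximum of $D_Q$ on $[s,t]$. By \eqref{eq:w}, $w_t\le0$ at the points of $Q\times[s,t]$ where $w>D^*/2$. The barrier principle gives $D^*\le\max\{D_Q(s),D^*/2\}$. Hence $D^*\le D_Q(s)$.

For $\epsilon>0$, replace the denominator of $q_1$ by $\max\{\cS w_+,\epsilon\}$. The operators $\cS$ and $\cG$ are $1$-Lipschitz on $L^\infty$, and the denominator of $q_2$ cancels in the flux. So Lemma \ref{lem:exist} applies to the modified law.

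Let $\cQ_0$ be the set of cells with $D_Q(0)>0$. On the other cells, $D_Q$ remains zero and $q_1=0$ under both the original and the modified law. The two laws therefore agree as long as $D_Q\ge\epsilon$ for all $Q\in\cQ_0$. Letting $\epsilon\downarrow0$, we obtain a unique solution for \eqref{eq:new} on an interval $[0,t_1)$, where either $t_1=\infty$, or $D_Q(t)\to0$ as $t\uparrow t_1$ for some $Q\in\cQ_0$. If $t_1<\infty$, then $J$ is bounded on $[0,t_1)$, so \eqref{eq:mild} extends the solution uniquely to $t_1$. We restart from $\y(t_1)\in\cP$ with a smaller set $\cQ_0$. This can happen only finitely many times.
\end{proof}

\begin{lemma}\label{lem:bounds}
For either choice of $\cN$, for a.e.\ $x\in Q$, and for all $0\le s\le t$,
\begin{align}
w_-(x,t)&\le e^{-\beta t}w_-(x,0),\label{eq:neg}\\
w(x,t)&\ge\min\{w(x,s),\ \phi(x)D_Q(t)\}.\label{eq:wait}
\end{align}
If $\cN=\cG$, then $W(t)\le2W(0)$ for all $t\ge0$.
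\end{lemma}
\begin{proof}
Where $w<0$, we have $q_1=0$ and $w_t\ge-\beta w$. This proves \eqref{eq:neg}. If $\sigma\in[s,t]$ and $w(x,\sigma)<\phi(x)D_Q(t)$, then $w(x,\sigma)<\phi(x)D_Q(\sigma)$ by Lemma \ref{lem:wp}. So $q_1=0$ and $w_t\ge0$ at $(x,\sigma)$. The barrier principle applied to $-w$ gives \eqref{eq:wait}.

Let $\cN=\cG$. Denote by $g(\sigma)$ the average of $w_+(\sigma)$ over $Q$, and by $g^*$ its maximum on $[0,t]$. On $Q\times[0,t]$ we have $w_t\le0$ wherever $w>g^*/2$. Hence $w_+\le w_+(0)+g^*/2$ on $Q\times[0,t]$. Averaging over $Q$ gives $g^*\le g(0)+g^*/2$, that is, $g^*\le2g(0)$. Multiply by $|Q|$ and sum over the cells.
\end{proof}

The next two results are the core of the argument. The first shows that the largest deficit decreases at a speed at least proportional to the moving mass. The second bounds the moving mass from below in terms of the largest deficit.

\begin{lemma}\label{lem:dini}
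Assume \eqref{eq:D}, and put $\nu=\frac14\beta\kappa e^{-\beta\tau}$. For either choice of $\cN$, and for a.e.\ $t\ge\tau$ with $D(t)>0$,
\[
D'(t)\le-\nu\,m(t-\tau).
\]
\end{lemma}
\begin{proof}
Let $D$ be differentiable at $t$. Take $h>0$ so small that $\|w(\sigma)-w(t)\|_\infty\le D(t)/16$ for $\sigma\in[t,t+h]$. At points where $w(t)\le\frac78D(t)$, we have $w(t+h)\le\frac{15}{16}D(t)$. At the remaining points, for all $\sigma\in[t,t+h]$,
\[
w(\sigma)>\tfrac34D(t)\ge\tfrac34\,\cS w_+(\sigma).
\]
Since $\phi\le1/2$, this gives $q_1\ge\beta/4$ and $q_2=0$ there. By \eqref{eq:lower}, $w_t(\sigma)\le-\nu m(\sigma-\tau)$ at these points. Therefore
\[
D(t+h)\le\max\Big\{\tfrac{15}{16}D(t),\ D(t)-\nu\int_t^{t+h}m(\sigma-\tau)\,d\sigma\Big\}.
\]
For small $h$ the second entry is the larger one. The claim follows from the continuity of $m$.
\end{proof}

\begin{proposition}\label{prop:supply}
\textbf{(Lower Bound on the Moving Mass)} Assume \eqref{eq:D}. For either choice of $\cN$ and each $\y^0\in\cP$, there is a finite $K\ge0$ such that
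\begin{equation}\label{eq:supply}
m(t)\ge\frac\alpha2D(t)-Ke^{-\beta t}\qquad\text{for all }t\ge0.
\end{equation}
If $\cN=\cS$, one can take $K=2\|w(0)\|_\infty$.
\end{proposition}
\begin{proof}
Let $\cN=\cS$. Fix $t$, and put $a=\phi\,\cS w_+(t)$. On $\Omega\times[0,t]$, the monotonicity of the $D_Q$ shows that $q_1=0$ and $w_t\ge\beta(a-w)$ wherever $w<a$. Hence
\[
a-w(t)\le e^{-\beta t}(a-w(0))_+\le2e^{-\beta t}\|w(0)\|_\infty.
\]
We integrate over $\Omega$. Since $\bar w=m$, and $\bar a\ge\alpha D(t)$ by \eqref{eq:alpha}, we obtain \eqref{eq:supply}.

Now let $\cN=\cG$, and put $W_Q(t)=\int_Qw_+(t)$. If $D_Q(0)>0$, then \eqref{eq:wait} with $s=0$ and the inequality $D_Q(t)\le D_Q(0)$ give
\begin{equation}\label{eq:cQ}
W_Q(t)\ge c_QD_Q(t),\qquad c_Q=\int_Q\min\Big\{\frac{w_+(0)}{D_Q(0)},\ \phi\Big\}>0.
\end{equation}
It follows that $D(t)\to0$. Otherwise some $D_Q$ would have a positive limit. Then \eqref{eq:mass}, \eqref{eq:neg} and \eqref{eq:cQ} would give $\liminf_tm(t)>0$, and Lemma \ref{lem:dini} would force $D$ to become negative.

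By \eqref{eq:mass} and \eqref{eq:neg}, it suffices to find for each cell a constant $K_Q$ such that
\begin{equation}\label{eq:cell}
W_Q(t)\ge\frac\alpha2D_Q(t)-K_Qe^{-\beta t}\qquad\text{for all }t\ge0.
\end{equation}
Only large $t$ matter, because $K_Q$ can be increased. If $D_Q$ vanishes at some time, it vanishes afterwards, and \eqref{eq:cell} is clear. So assume that $D_Q(t)>0$ for all $t$, and let $I=\int_0^\infty e^{\beta t}W_Q(t)\,dt$.

If $I<\infty$, then by \eqref{eq:cQ} and monotonicity, for $t\ge1$,
\[
e^{\beta(t-1)}D_Q(t)\le\int_{t-1}^te^{\beta s}D_Q(s)\,ds\le I/c_Q.
\]
This gives \eqref{eq:cell}.

If $I=\infty$, consider a.e.\ $x\in Q$ with $\phi(x)>0$. If $w(x,t)\le0$ for all $t$, then \eqref{eq:w} reads
\[
\big(e^{\beta t}w(x,t)\big)_t=\beta\phi(x)e^{\beta t}W_Q(t)/|Q|.
\]
So $e^{\beta t}w(x,t)\to\infty$, a contradiction. Thus $w(x,s)>0$ for some $s=s(x)$. Since $D_Q(t)\to0$, inequality \eqref{eq:wait} shows that $w(x,t)\ge\phi(x)D_Q(t)$ for all large $t$. By Fatou's lemma and \eqref{eq:alpha},
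\[
\liminf_{t\to\infty}\frac{W_Q(t)}{D_Q(t)}\ge\int_Q\phi\ge\alpha,
\]
which again gives \eqref{eq:cell}.
\end{proof}

We can now prove our main result.

\begin{theorem}\label{thm:main}
\textbf{(Global Exponential Stabilization)} Assume the Doeblin condition \eqref{eq:D}. Let $y^d\in L^\infty$ be any probability density, let $\beta>0$ and the partition $\cQ$ be arbitrary, and put
\[
\lambda=\tfrac18\,\alpha\beta\kappa e^{-\beta\tau}.
\]
\begin{enumerate}
\item Let $\cN=\cS$. There is a constant $C$, depending only on $\alpha,\beta,\kappa,\tau$, such that under the law \eqref{eq:new}, for all $\y^0\in\cP$ and $t\ge0$,
\[
\|\y(t)-\y^d\|_\infty\le Ce^{-\lambda t}\|\y^0-\y^d\|_\infty.
\]
\item Let $\cN=\cG$. For each $\y^0\in\cP$ there is a finite constant $C(\y^0)$ such that under the law \eqref{eq:new}, for all $t\ge0$,
\[
\|\y(t)-\y^d\|_1\le2\|\y^0-\y^d\|_1,\qquad\|\y(t)-\y^d\|_\infty\le C(\y^0)e^{-\lambda t}.
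\]
\end{enumerate}
In both cases $\Theta<\infty$.
\end{theorem}
\begin{proof}
Below, $C$ denotes constants that depend only on $\alpha,\beta,\kappa,\tau$. Note that $\lambda=\alpha\nu/2$. Lemma \ref{lem:dini}, Proposition \ref{prop:supply} and the inequality $D(t-\tau)\ge D(t)$ give
\[
D'(t)\le-\lambda D(t)+\beta Ke^{-\beta t}\qquad\text{for a.e.\ }t\ge\tau.
\]
This also holds where $D(t)=0$, because $D$ is non-increasing. Since $\lambda<\beta$ and $D\le D(0)$, integration gives $D(t)\le C(D(0)+K)e^{-\lambda t}$ for all $t\ge0$. Together with \eqref{eq:neg}, this yields
\begin{equation}\label{eq:wdecay}
\|w(t)\|_\infty\le CBe^{-\lambda t},\qquad B=\|\y^0-\y^d\|_\infty+K.
\end{equation}

It remains to estimate $y_1$. We have $y_1\ge0$, $m\le\|w\|_\infty$, and $-J\le q_2y_2\le2\beta\|w\|_\infty$. So \eqref{eq:mild} and \eqref{eq:wdecay} give $\|y_1(t)\|_\infty\le CB$ on $[0,\tau]$. By \eqref{eq:step}, for all $t\ge0$,
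\begin{align*}
\|y_1(t+\tau)\|_\infty&\le(1-\kappa)\|y_1(t)\|_\infty+\kappa m(t)+2\beta\int_t^{t+\tau}\|w(s)\|_\infty\,ds\\
&\le(1-\kappa)\|y_1(t)\|_\infty+CBe^{-\lambda t}.
\end{align*}
Since $\beta\tau e^{-\beta\tau}<1$, we have $\lambda\tau<\kappa$, and hence $(1-\kappa)e^{\lambda\tau}<1$. Iterating, we obtain $\|y_1(t)\|_\infty\le CBe^{-\lambda t}$.

Thus $\|\y(t)-\y^d\|_\infty\le CBe^{-\lambda t}$ for both laws, and $\Theta<\infty$. If $\cN=\cS$, then $B\le3\|\y^0-\y^d\|_\infty$. If $\cN=\cG$, the $L^1$ estimate follows from Lemma \ref{lem:bounds} and \eqref{eq:mass}.
\end{proof}

\section{Limits of Stabilization with Bounded Rates}
\label{sec:limits}

We now examine the hypotheses of Theorem \ref{thm:main} and the norms that appear in it. The obstructions we find apply to all trajectories, including those produced by centralized, time-varying or open-loop controls. They rest on the following identity for the occupation density, which is familiar from the theory of stopping distributions \cite{rost}.

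\begin{lemma}\label{lem:poisson}
Suppose that a trajectory converges to $\y^d$ in $L^1$ and that $\Theta<\infty$. Then $U(t)$ converges in $L^1$ to a function $U_\infty\ge0$ with $\bar U_\infty=\Theta$, and
\begin{equation}\label{eq:poisson}
U_\infty-\T(t)U_\infty=\int_0^t\T(s)(\rho^0-y^d)\,ds\qquad\text{for all }t\ge0.
\end{equation}
\end{lemma}
\begin{proof}
The first claim is monotone convergence. By \eqref{eq:U}, every trajectory satisfies
\begin{equation}\label{eq:Ushift}
U(\sigma+t)=\T(t)U(\sigma)+\int_0^t\T(s)\big(\rho^0-y_2(\sigma+t-s)\big)\,ds.
\end{equation}
Let $\sigma\to\infty$.
\end{proof}

The next lemma passes from time averages to a bound at a fixed time. Its proof adapts Aldous's argument for the equivalence of mixing times of reversible Markov chains \cite{aldous}, \cite[Chapter 4]{AF}.

\begin{lemma}\label{lem:aldous}
Suppose that $\sup_{t>0}\|\int_0^t\T(s)g\,ds\|_\infty<\infty$ for every $g\in L^\infty$ with $\bar g=0$. Then \eqref{eq:D} holds.
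\end{lemma}
\begin{proof}
By the uniform boundedness principle, there is $B>0$ such that
\begin{equation}\label{eq:cesaro}
\Big\|\int_0^t(\T(s)h-\bar h)\,ds\Big\|_p\le B\|h\|_p\qquad\text{for all }t>0,\ h\in L^p,
\end{equation}
when $p=\infty$. By symmetry this holds for $p=1$, and by interpolation for $p=2$. The spectral theorem then shows that the restriction of $A$ to functions of mean zero has spectrum in $[1/B,\infty)$.

Put $\theta=16B$. Let $h$ be a bounded probability density, and let $H=\theta^{-1}\int_0^\theta\T(s)h\,ds$. By \eqref{eq:cesaro}, $\|H-1\|_1\le1/16$. For $0\le s\le\theta\le t$, define
\[
h_s=\frac{\T(s)h}{\max\{H,1\}},\qquad b=\frac1\theta\int_0^\theta h_s\,ds=\min\{H,1\},\qquad v(t)=\frac1\theta\int_0^\theta\T(t-s)h_s\,ds.
\]
Then $0\le v(t)\le\T(t)h$ and $\bar v(t)=\bar b\in[15/16,1]$. Also $v(t)=\T(t-\theta)v(\theta)$, so $\|v(t)\|_2$ is non-increasing. Therefore
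\begin{align*}
\theta\|v(2\theta)\|_2^2&\le\frac1{\theta^2}\int_0^\theta\!\!\int_0^\theta\!\!\int_\theta^{2\theta}\langle\T(2t-s-s')h_s,h_{s'}\rangle\,dt\,ds\,ds'\\
&\le\frac12\int_0^{4\theta}\langle\T(\sigma)b,b\rangle\,d\sigma\le2\theta.
\end{align*}
In the second step we substituted $\sigma=2t-s-s'$ and enlarged its range to $[0,4\theta]$, which is allowed because the integrand is non-negative.

By the spectral gap, there is $t_*\ge2\theta$, independent of $h$, with $\|v(t_*)-\bar b\|_2\le1/16$. Then $\|v(t_*)-1\|_1\le1/8$. So $\T(t_*)h\ge1/2$ on a set of measure at least $3/4$. For any two bounded probability densities $h$ and $h'$, these sets overlap in measure at least $1/2$, and so
\[
\langle\T(2t_*)h,h'\rangle=\langle\T(t_*)h,\T(t_*)h'\rangle\ge\tfrac18.
\]
Since $h'$ is arbitrary, $\T(2t_*)h\ge1/8$. By approximation, \eqref{eq:D} holds with $\tau=2t_*$ and $\kappa=1/8$.
\end{proof}

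\begin{theorem}\label{thm:iff}
\textbf{(Characterization of Exponential Stabilizability)} The following statements are equivalent.
\begin{enumerate}
\item The Doeblin condition \eqref{eq:D} holds.
\item For every probability density $y^d\in L^\infty$, some feedback law with rates in $[0,\beta]$ makes $\y^d$ globally exponentially stable on $\cP$ in the $L^\infty$ norm.
\item From every $\y^0\in\cP$, some trajectory with $\Theta<\infty$ converges in $L^1$ to the uniform target $(0,1)$.
\end{enumerate}
When they hold, no trajectory with $\Theta<\infty$ converges in $L^1$ to an unbounded target density.
\end{theorem}
\begin{proof}
Theorem \ref{thm:main} shows that 1) implies 2), and clearly 2) implies 3).

Assume 3). Let $g$ satisfy $\bar g=0$ and $\|g\|_\infty\le1$. Apply Lemma \ref{lem:poisson} to the initial states $(0,1+g)$ and $(0,1-g)$. We obtain non-negative $V,\tilde V\in L^1$ with
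\[
V-\T(t)V=\int_0^t\T(s)g\,ds=-\big(\tilde V-\T(t)\tilde V\big)\qquad\text{for all }t\ge0.
\]
The sum $V+\tilde V$ is invariant under the semigroup, so by \eqref{eq:erg} it is a constant $c$. Hence $0\le V\le c$, and $\|\int_0^t\T(s)g\,ds\|_\infty\le c$ for all $t$. Lemma \ref{lem:aldous} now gives 1).

Finally, assume \eqref{eq:D} and $\Theta<\infty$. By \eqref{eq:Ushift} and \eqref{eq:step},
\[
\|U(t)\|_\infty\le\|U(t+\tau)\|_\infty\le(1-\kappa)\|U(t)\|_\infty+\kappa\Theta+\tau\|\rho^0\|_\infty.
\]
So $U$ is uniformly bounded. Since $y_2\le y_2^0+\beta U$, any $L^1$ limit of $y_2$ is bounded.
\end{proof}

The Doeblin condition is a real restriction. It implies a Poincar\'e inequality, and this inequality fails for the Laplacian on some bounded planar domains \cite[Chapter 1]{mazya}. On such a domain every bounded target is asymptotically stabilizable in $L^1$, by Theorem \ref{thm:gas}, but the uniform target is not globally exponentially stabilizable.

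Our last result explains why Theorem \ref{thm:main} involves two laws. By a \emph{control law} we now mean any rule that assigns a trajectory to each $\y^0\in\cP$. We say that it has a \emph{uniform integrable rate} if there are $\delta_0>0$ and $\psi\in L^1(0,\infty)$, with $\psi(t)\to0$, such that
\[
\|\y^0-\y^d\|_\infty\le\delta_0\quad\Longrightarrow\quad\|\y(t)-\y^d\|_1\le\psi(t)\quad\text{for all }t\ge0.
\]

\begin{theorem}\label{thm:nogo}
\textbf{(Obstructions in $L^p$)} Let $y^d\in L^\infty$ be any probability density, and let $1\le p<\infty$.
\begin{enumerate}
\item Under a control law with a uniform integrable rate, $\y^d$ is not Lyapunov stable in $L^p$.
\item No control law makes $\y^d$ locally exponentially stable in $L^p$.
\item No control law with a uniform integrable rate satisfies $\|q_2y_2\|_1\le L\|\y-\y^d\|_1$ along all its trajectories for a fixed constant $L$.
\end{enumerate}
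\end{theorem}
\begin{proof}
Consider a law with a uniform integrable rate. Choose $\delta\in(0,\delta_0/2]$ such that $\{y^d\ge\delta\}$ has positive measure. Let $E$ be a subset of it with $|E|>0$, and take
\[
\y^0=\big(\delta|E|,\ y^d-\delta\mathbf 1_E\big)\in\cP.
\]
Then $\|\y^0-\y^d\|_\infty\le\delta_0$ and $\|\y^0-\y^d\|_p\le2\delta|E|^{1/p}$. The trajectory converges with $\Theta<\infty$, so Lemma \ref{lem:poisson} applies.

Put $g=\rho^0-y^d=\delta(|E|-\mathbf 1_E)$, and pair \eqref{eq:poisson} with $g$. Since $\langle\T(s)g,g\rangle=\|\T(s/2)g\|_2^2\ge0$, we get $\langle U_\infty,g\rangle\ge\langle\T(t)U_\infty,g\rangle$. By \eqref{eq:erg}, the right-hand side tends to $\Theta\bar g=0$. Hence $\int_EU_\infty\le|E|\Theta$. On the other hand, $y_2\le y_2^0+\beta U$ forces $\beta U_\infty\ge\delta$ on $E$. Therefore
\[
\Theta\ge\delta/\beta,
\]
however small $E$ is.

Choose $T>0$ with $\int_T^\infty\psi\,dt\le\delta/(2\beta)$. Since $m\le\|\y-\y^d\|_1\le\psi$, we have $\int_0^Tm\,dt\ge\delta/(2\beta)$, and so
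\begin{equation}\label{eq:excursion}
\max_{0\le t\le T}\|\y(t)-\y^d\|_1\ge\frac{\delta}{2\beta T}.
\end{equation}
Neither $T$ nor $\delta$ depends on $E$. Letting $|E|\to0$ proves 1).

Since $\|\cdot\|_1\le\|\cdot\|_p\le\|\cdot\|_\infty$, local exponential stability in $L^p$ would imply both Lyapunov stability in $L^p$ and a uniform integrable rate. So 2) follows from 1).

Under the bound in 3), the inequality $w_t\le q_2y_2$ gives $W'\le2LW$. Then $\|\y(t)-\y^d\|_1\le2\delta|E|e^{2LT}$ on $[0,T]$. This contradicts \eqref{eq:excursion} when $|E|$ is small.
\end{proof}

Thus the first law in Theorem \ref{thm:main} is not Lyapunov stable in $L^1$, and the prefactor $C(\y^0)$ of the second is not bounded on any $L^\infty$ neighborhood of $\y^d$. No other design can avoid both of these features. Statement 3) rules out exponential stability in $L^\infty$ whenever the restarting flux is a uniformly Lipschitz function of the pointwise densities that vanishes at the target.

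\begin{remark}
\textbf{(Discontinuity of the rates)} Suppose that $\{0<y^d<\epsilon\}$ has positive measure for every $\epsilon>0$. Then no time-invariant feedback law whose rate $q_2$ is continuous at $\y^d$, as a map from $(\cP,\|\cdot\|_\infty)$ to $L^\infty$, makes $\y^d$ exponentially stable in $L^\infty$.

Indeed, suppose that such a law exists. Since $\y^d$ is an equilibrium, $q_2$ vanishes on $\{y^d>0\}$ at this state. Take $E=\{0<y^d<\epsilon/4\}$ and $\y^0=(0,(1-\epsilon|E|)y^d+\epsilon\mathbf 1_E)$. The initial error is at most $(1+\|y^d\|_\infty)\epsilon$. By stability and continuity, $q_2\to0$ uniformly on $E\times[0,\infty)$ as $\epsilon\to0$. So for each fixed $t$ and all small $\epsilon$, we have $y_2(t)\ge3\epsilon/4$ on $E$, and the error at time $t$ is at least $\epsilon/2$. For large $t$ this contradicts the exponential estimate.
\end{remark}

\section{Conclusion}

Bounded stopping and restarting rates suffice to stabilize every bounded target density exponentially in $L^\infty$ exactly when the diffusion of the agents satisfies the Doeblin condition. The feedback needs only the density of the motionless agents in a small cell. It makes the mean time spent in motion finite, whereas this time is infinite under the pointwise law of \cite{EB} from every state other than the target.

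We have not tried to optimize the exponent $\lambda$, and our value decreases as the cells shrink. We have also not treated finite swarms, in which the supremum in \eqref{eq:new} must be replaced by a statistical estimate. How the resulting error depends on the number of agents remains open.

\begin{thebibliography}{99}

\bibitem{aldous} D.~J. Aldous. Some inequalities for reversible Markov chains. \emph{J. London Math. Soc. (2)}, 25:564--576, 1982.

\bibitem{AF} D.~Aldous and J.~A. Fill. \emph{Reversible Markov Chains and Random Walks on Graphs}. Unfinished monograph, 2002.

\bibitem{biswal} S.~Biswal, K.~Elamvazhuthi, and S.~Berman. Decentralized control of multi-agent systems using local density feedback. \emph{IEEE Trans. Automat. Control}, 67, 2022.

\bibitem{chizat} L.~Chizat, M.~Colombo, R.~Colombo, and X.~Fern\'andez-Real. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977, 2026.

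\bibitem{davies} E.~B. Davies. \emph{Heat Kernels and Spectral Theory}. Cambridge University Press, 1989.

\bibitem{survey} K.~Elamvazhuthi and S.~Berman. Mean-field models in swarm robotics: a survey. \emph{Bioinspiration \& Biomimetics}, 15:015001, 2019.

\bibitem{EB} K.~Elamvazhuthi and S.~Berman. Density stabilization strategies for nonholonomic agents on compact manifolds. \emph{IEEE Trans. Automat. Control}, 69:1448--1463, 2024. Statement numbers refer to arXiv:2308.15755.

\bibitem{emerick} M.~Emerick, S.~P. Chhatoi, and B.~Bamieh. On distributed control of continuum swarms: local controllers as differential operators. arXiv:2604.25187, 2026.

\bibitem{eren} U.~Eren and B.~A\c{c}{\i}kme\c{s}e. Velocity field generation for density control of swarms using heat equation and smoothing kernels. \emph{IFAC-PapersOnLine}, 50(1):9405--9411, 2017.

\bibitem{GN} N.~Garofalo and D.-M. Nhieu. Isoperimetric and Sobolev inequalities for Carnot--Carath\'eodory spaces and the existence of minimal surfaces. \emph{Comm. Pure Appl. Math.}, 49:1081--1144, 1996.

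\bibitem{HHP} D.~Hilhorst, R.~van der Hout, and L.~A. Peletier. The fast reaction limit for a reaction-diffusion system. \emph{J. Math. Anal. Appl.}, 199:349--373, 1996.

\bibitem{hindes} J.~Hindes, G.~Stantchev, K.~Szwaykowska Kasraie, and I.~B. Schwartz. Target-density formation in swarms with stochastic sensing and dynamics. arXiv:2507.20911, 2025.

\bibitem{hormander} L.~H\"ormander. Hypoelliptic second order differential equations. \emph{Acta Math.}, 119:147--171, 1967.

\bibitem{mazya} V.~Maz'ya. \emph{Sobolev Spaces with Applications to Elliptic Partial Differential Equations}. Springer, 2nd edition, 2011.

\bibitem{rost} H.~Rost. The stopping distributions of a Markov process. \emph{Invent. Math.}, 14:1--16, 1971.

\bibitem{zheng} T.~Zheng, Q.~Han, and H.~Lin. Transporting robotic swarms via mean-field feedback control. \emph{IEEE Trans. Automat. Control}, 67:4170--4177, 2022.

\end{thebibliography}

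\end{document}
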